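# A finite-difference method for min-max and min-min problems without any regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that semi-algebraicity alone makes a classical descent method converge. The cost is any semi-algebraic function that is bounded on bounded sets, or an average of such functions. It may be discontinuous. We run the Kiefer–Wolfowitz method with random directions, steps of order $1/n$ and radii $n^{-\beta}$, where $0<\beta<1/4$. We prove that almost every bounded run converges to a single stationary point. The proof rests on a hidden smoothness of the mollified cost as a function of both the point and the radius, which yields a Łojasiewicz inequality valid at all small scales at once. For continuous costs we also obtain the convergence of a perturbed stochastic gradient method, with no Lipschitz assumption. The results cover min-max, min-min and bilevel problems with multivalued best responses, coupled constraints or algorithmic adversaries.

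## 1 Introduction

Adversarial training, robust design and leader–follower games lead to problems of the form
$$\min_{x\in\mathbb R^d}\ g(x),\qquad g(x)=\mathbb E_\xi\sup_{y\in\mathcal Y(x,\xi)}L(x,y,\xi),\tag{1.1}$$
or to their analogues with an inner infimum. A natural strategy is to let the second player respond and to run a descent method on the value function $g$. Its analysis depends on the regularity of $g$.

Bolte, Glaudin, Pauwels and Serrurier [3] showed that semi-algebraicity provides some of this regularity. If $L$ is smooth, $\mathcal Y$ is fixed and the best response is single valued and continuous, then $\nabla g$ is locally Hölder, and bounded runs of a backtracking gradient method converge. They left open the effects of nonsmoothness and subsampling, and treated approximate responses heuristically. For locally Lipschitz semi-algebraic costs, the cluster points of bounded subgradient and ridge sequences are critical [11, 22]. Convergence of the whole subgradient sequence, with steps $1/n$, was proved recently by Lai and Song [19] and by Chzhen and Schechtman [7].

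Lipschitz continuity is easily lost in (1.1). With a coupled constraint, $\max\{y\in[0,1]:xy\le0\}$ is the indicator function of $\{x\le0\}$. An adversary who takes finitely many ascent steps on a ReLU network generally responds discontinuously. In fact, every semi-algebraic function is the value function of a polynomial bilevel program [5].

For discontinuous costs, a classical approach is to follow the gradient of a mollification whose radius tends to zero [16, 13]; see [26, 27] for recent variants. The resulting guarantees concern the stationarity of cluster points, or of smoothed problems. For continuous costs and definable smoothings, Schechtman [23] describes the limits of the smoothed gradients. To our knowledge, convergence of the iterates was not known for general non-Lipschitz semi-algebraic costs, even continuous ones.

We study the following random-direction form [24, 15] of the method of Kiefer and Wolfowitz [17]:
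$$x_{n+1}=x_n-\gamma_n\,\frac{d+2}{2r_n}\big(g(x_n+r_nu_n)-g(x_n-r_nu_n)\big)\,u_n .$$
Here $u_n$ is uniform in the unit ball, and $g$ may be replaced by a sample.

**Hidden smoothness.** On average, this is a gradient step on a mollification $G(\cdot,r_n)$ of $g$. Two obstacles prevent the usual analysis. First, near a jump $\partial_rG$ has order $1/r$, so each halving of the radius might raise the cost by a fixed amount. Second, a Łojasiewicz inequality for each $G(\cdot,r)$ separately is insufficient, because its constants and critical values vary with $r$.

We remove both obstacles by treating $r$ as a variable. After a resolution of singularities, $G$ becomes continuously differentiable up to $r=0$, and $r$ becomes a monomial times a positive analytic function. Differentiating along the smallest variable of that monomial gives the two inequalities we need.

**Contributions**

- We prove a Łojasiewicz inequality across scales for mollified semi-algebraic functions (Theorem 2.2).
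- We deduce that the Kiefer–Wolfowitz method converges on every such function, with one schedule for all of them (Theorem 2.8). From a good starting point it reaches the essential infimum with high probability (Corollary 2.9).
- For continuous costs, we prove the convergence of a first-order method whose stochastic gradients may have infinite variance (Theorem 2.11).
- We apply this to (1.1), with subsampling and inexact responses, and without uniqueness, concavity or continuity (Theorem 3.2).

The work is theoretical, and all proofs are in the appendix.

## 2 Gradient algorithms *à la* Kiefer–Wolfowitz

### 2.1 Framework: semi-algebraicity alone

**Assumption 2.1 (Standing assumption).** The function $f:\mathbb R^d\times[0,1]^m\to\mathbb R$ is semi-algebraic and bounded on bounded sets, and $g(x)=\int_{[0,1]^m}f(x,\xi)\,d\xi$.

This covers single functions, finite sums (take $f$ piecewise constant in $\xi$), and data generated from uniform noise by a semi-algebraic map.

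Let $B$ be the unit ball and $|B|$ its volume. We use the probability density $\rho(u)=\frac{d+2}{2|B|}(1-\|u\|^2)_+$ and set
$$G(x,r)=\int g(x+ru)\,\rho(u)\,du,\qquad r>0 .$$
The symbol $\nabla G$ always denotes the gradient in $x$. By Lemma C.1, $G$ is $C^1$ and
$$\nabla G(x,r)=\frac{d+2}{r|B|}\int_B g(x+ru)\,u\,du .\tag{2.1}$$

**Theorem 2.2 (Łojasiewicz inequality across scales).** *Under Assumption 2.1, let $K\subset\mathbb R^d$ be a closed ball. There exist $\kappa,C>0$ and $r_0\in(0,1)$ such that the following hold on $K\times(0,r_0)$.*

*(i) One has $|r\,\partial_rG(x,r)|\le Cr^{2\kappa}\big(1+\|\nabla G(x,r)\|\big)$.*

*(ii) For every $c\in\mathbb R$, there exist $\eta>0$ and a continuous, concave, increasing function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$ and with $\varphi(0)=0$, such that*
$$\varphi'\big(|G(x,r)-c|\big)\,\big(\|\nabla G(x,r)\|+r^\kappa\big)\ge1\qquad\text{whenever }0<|G(x,r)-c|<\eta .$$

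A step function shows that the gradient term is needed in (i). The function $|x|$ shows that the term $r^\kappa$ is needed in (ii).

We use the stationarity notion of Ermoliev, Norkin and Wets [13]. It involves no convex hull.

**Definition 2.3.** A point $x^*$ is *stationary with value $c$* if there exist $z_k\to x^*$ and $s_k\to0^+$ such that $\nabla G(z_k,s_k)\to0$ and $G(z_k,s_k)\to c$.

If $g$ is continuous at $x^*$, then necessarily $c=g(x^*)$. Random queries do not see null sets, so the function actually being minimized is the essential lower envelope
$$\underline g(x)=\lim_{\varepsilon\to0}\ \operatorname*{ess\,inf}_{B(x,\varepsilon)}g .$$
It equals $g$ at every continuity point.

**Proposition 2.4 (Properties of stationary points).** *Under Assumption 2.1, the following hold.*

*(i) The stationary points in a given ball have only finitely many values.*

*(ii) Every local minimizer of $\underline g$ is stationary.*

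*(iii) If $x^*$ is stationary, then for every $e\in\mathbb R^d$,*
$$\limsup_{z\to x^*,\ t\to0^+}\frac{g(z+te)-g(z)}t\ge0 .$$
*In particular, $x^*$ is Clarke critical if $g$ is Lipschitz near $x^*$.*

*(iv) For almost every $w\in\mathbb R^d$, the function $g-\langle w,\cdot\rangle$ has finitely many stationary points.*

**Remark 2.5 (Jumps act as constraints).** Let $g=h+\mathbf 1_{\mathbb R^d\setminus X}$, where $h$ is $C^1$ and $X$ is closed and convex with nonempty interior. Let $x^*\in X$ be stationary. Taking $e=w-x^*$ in (iii), with $w\in\operatorname{int}X$, gives $\langle\nabla h(x^*),w-x^*\rangle\ge0$. This is the usual optimality condition for $h$ on $X$.

### 2.2 Stochastic gradient descent with a vanishing radius

All our algorithms have the form $x_{n+1}=x_n-\gamma_nv_n$. Here $(\mathcal F_n)$ is a filtration, $x_n$ is $\mathcal F_n$-measurable and $v_n$ is $\mathcal F_{n+1}$-measurable. The steps $\gamma_n>0$ and the radii $r_n\in(0,1]$ are deterministic. We write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$ and
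$$t_n=1+\gamma_1+\dots+\gamma_n .$$
Fix a closed ball $K$, and let $\kappa$ be given by Theorem 2.2.

**Assumption 2.6.** One has $\gamma_n\to0$ and $t_n\to\infty$. There exist $q\in(1,2]$, $C>0$ and deterministic numbers $\sigma_n\ge1$ such that:

H1. $0\le r_n-r_{n+1}\le C\gamma_nr_n$ and $r_n^\kappa\le Ct_n^{-2}$.

H2. On $\{x_n\in K\}$, one has $\mathbb E_n\|v_n\|^q\le C\sigma_n^q$ and $\|\mathbb E_nv_n-\nabla G(x_n,r_n)\|\le Ct_n^{-2}$.

H3. $\sum_n\big(t_n^3\gamma_n\sigma_n/r_n\big)^q<\infty$.

**Proposition 2.7 (Convergence with a vanishing radius).** *Under Assumptions 2.1 and 2.6, almost surely on the event $\{x_n\in K\text{ for all }n\}$:*

*(i) $G(x_n,r_n)$ converges to some $c\in\mathbb R$, and $|G(x_n,r_n)-c|=o(1/t_n)$;*

*(ii) $\sum_n\gamma_n\|\nabla G(x_n,r_n)\|<\infty$;*

*(iii) $(x_n)$ converges to a point that is stationary with value $c$.*

### 2.3 The Kiefer–Wolfowitz algorithm for discontinuous functions

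> **Algorithm 1: Kiefer–Wolfowitz with random directions**
>
> **Input:** $\gamma>0$, $\beta\in(0,1/4)$, $x_1\in\mathbb R^d$.
>
> **For** $n=1,2,\dots$
> 1. Set $\gamma_n=\gamma/n$ and $r_n=n^{-\beta}$.
> 2. Draw $(u_n,\xi_n)$ uniformly in $B\times[0,1]^m$, independently of the past.
> 3. Set $v_n=\frac{d+2}{2r_n}\big(f(x_n+r_nu_n,\xi_n)-f(x_n-r_nu_n,\xi_n)\big)u_n$.
> 4. Set $x_{n+1}=x_n-\gamma_nv_n$.

The range of $\beta$ contains $1/6$, the classical choice for smooth problems with noisy values [24]. The following is our main result.

**Theorem 2.8 (Convergence for all semi-algebraic functions).** *Under Assumption 2.1, let $(x_n)$ be generated by Algorithm 1. Almost surely on the event that $(x_n)$ is bounded, there exist $x^*\in\mathbb R^d$ and $c\in\mathbb R$ such that:*

*(i) $x_n\to x^*$ and $G(x_n,r_n)\to c$;*

*(ii) $x^*$ is stationary with value $c$;*

*(iii) $\sum_n\gamma_n\|\nabla G(x_n,r_n)\|<\infty$.*

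The finiteness of the set of stationary values turns this into an optimality guarantee. It holds even when the infimum is approached only inside a thin cusp, or is not attained.

**Corollary 2.9 (Reaching the infimum).** *Under Assumption 2.1, suppose that $g_*=\operatorname{ess\,inf}g$ is finite and that $\{g\le g_*+\varepsilon_1\}$ is bounded for some $\varepsilon_1>0$. There exists $\varepsilon>0$ such that the following holds for almost every $x$ with $g(x)<g_*+\varepsilon$. Start Algorithm 1 at index $N$ from $x_N=x$. With probability tending to $1$ as $N\to\infty$, the iterates converge to a global minimizer of $\underline g$ and $G(x_n,r_n)\to g_*$.*

**Remark 2.10 (Variants and limitations).**

(a) *Boundedness.* Since jumps are allowed, one may set $f=M+\|x\|$ outside a bounded semi-algebraic region of interest, contained in $B(0,R)$. Then $\|v_n\|\le C/r_n$ everywhere. The function $W(x)=(\|x\|-R-2)_+^2$ has a Lipschitz gradient and satisfies $\langle\nabla W,\nabla G\rangle\ge0$ for $r\le1$. Hence $\mathbb E_nW(x_{n+1})\le W(x_n)+C\gamma_n^2/r_n^2$, and almost every run is bounded by supermartingale convergence.

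(b) *Longer steps.* For a given ball $K$, Assumption 2.6 also holds for $\gamma_n=\gamma n^{-a}$ when
$$\max\{1-\kappa\beta/2,\ (7+4\beta)/8\}<a<1 .$$
The smoothed cost then converges at the rate $o(n^{a-1})$. The advantage of $a=1$ is that it requires no knowledge of $\kappa$.

(c) *What is not proved.* We do not treat $\beta\ge1/4$ or Gaussian directions. Outside the setting of Corollary 2.9, we do not claim that the limit is a local minimizer. Nonminimizing limits already occur for stochastic subgradient methods on Lipschitz semi-algebraic functions [20].

### 2.4 A first-order algorithm for continuous functions

When $f$ is continuous in $x$, finite differences can be replaced by a gradient at a random nearby point. This gradient exists almost surely. Its variance may be infinite, as for $\sqrt{|x|}$. However, semi-algebraicity always provides a moment of some unknown order $q>1$. The radius below is chosen to suit all values of $q$ and $\kappa$ simultaneously, in the spirit of the diagonal search of [3].

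> **Algorithm 2: Perturbed stochastic gradient method**
>
> **Input:** $\gamma>0$, $x_1\in\mathbb R^d$.
>
> **For** $n=1,2,\dots$
> 1. Set $\gamma_n=\gamma/n$ and $r_n=\exp(-\sqrt{\log n})$.
> 2. Draw $u_n$ with density $\rho$ and $\xi_n$ uniformly in $[0,1]^m$, independently of each other and of the past.
> 3. Set $x_{n+1}=x_n-\gamma_n\nabla_xf(x_n+r_nu_n,\xi_n)$.

**Theorem 2.11 (Convergence without Lipschitz continuity).** *Under Assumption 2.1, suppose that $f(\cdot,\xi)$ is continuous for almost every $\xi$. Then the conclusions of Theorem 2.8 hold for Algorithm 2.*

## 3 Kiefer–Wolfowitz for min-max problems

**Assumption 3.1.** The function $L$ is semi-algebraic. The sets $\mathcal Y(x,\xi)\subset\mathbb R^{d'}$ are nonempty, and $\mathcal Y$ has a semi-algebraic graph. The function $f(x,\xi)=\sup_{y\in\mathcal Y(x,\xi)}L(x,y,\xi)$ is bounded on bounded subsets of $\mathbb R^d\times[0,1]^m$.

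> **Algorithm 3: Kiefer–Wolfowitz for min-max**
>
> **Input:** $\gamma>0$, $\beta\in(0,1/4)$, $x_1\in\mathbb R^d$.
>
> **For** $n=1,2,\dots$
> 1. Take $\gamma_n,r_n,u_n,\xi_n$ as in Algorithm 1, and set $x_n^\pm=x_n\pm r_nu_n$.
> 2. Choose, measurably, $y_n^\pm\in\mathcal Y(x_n^\pm,\xi_n)$ with $L(x_n^\pm,y_n^\pm,\xi_n)\ge f(x_n^\pm,\xi_n)-r_n^2$.
> 3. Set $x_{n+1}=x_n-\gamma_n\frac{d+2}{2r_n}\big(L(x_n^+,y_n^+,\xi_n)-L(x_n^-,y_n^-,\xi_n)\big)u_n$.

The freedom in $\mathcal Y$ covers several models.

- *Min-min problems.* Replace the supremum by an infimum and require $L\le f+r_n^2$ in step 2. The theorem below and its proof are unchanged.
- *Bilevel problems.* Let $\mathcal Y(x,\xi)$ be the solution set of a semi-algebraic lower-level problem. The supremum gives the pessimistic formulation, and the infimum the optimistic one.
- *Algorithmic adversaries.* Let $\mathcal Y(x,\xi)$ consist of the outputs of a fixed number of projected or signed ascent steps, from starting points encoded in $\xi$. Any procedure made of boundedly many semi-algebraic operations and tests is allowed, and no global maximization is needed. Smooth adversaries of this kind were studied in [14].

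**Theorem 3.2 (Kiefer–Wolfowitz for min-max).** *Under Assumption 3.1, the conclusions of Theorem 2.8 hold for Algorithm 3 and the value function $g$ of (1.1). If moreover $f(\cdot,\xi)$ is continuous for almost every $\xi$, they also hold for Algorithm 2.*

**Remark 3.3.** Under the assumptions of [3], $g$ is $C^1$, and the limit satisfies $\nabla_xL(x^*,p(x^*))=0$, where $p$ is the best response. Now suppose that $p$ is still single valued and continuous, but optimizes an objective other than $L$. The leader's cost $L(x,p(x))$ may then fail to be Lipschitz, for instance when $p(x)=\sqrt{x_+}$. The second part of Theorem 3.2 gives a convergent first-order method in this general-sum setting.

## A Extra material

A set is *semi-algebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semi-algebraic if its graph is. Semi-algebraic sets are globally subanalytic, and globally subanalytic sets are definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. The word *definable* refers to this structure. We use the standard monotonicity, uniform finiteness and dimension theorems, and Puiseux expansions of globally subanalytic functions of one variable [12].

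A function is *constructible* if it equals $P(A_1,\dots,A_l,\log A_1,\dots,\log A_l)$, where $P$ is a real polynomial and the $A_j$ are positive globally subanalytic functions. Constructible functions are definable.

We rely on the following published results.

**(F1) Integration** [10], [8, Theorem 1.3]. If $h(z,w)$ is globally subanalytic and integrable in $w$ for every $z$, then $z\mapsto\int h(z,w)\,dw$ is constructible. In optimization, this fact was used in [4] to obtain a Sard property for expectations.

**(F2) Uniformization** [2, Theorem 0.1]. A compact subanalytic set of dimension $D$ is the image, under an analytic map, of a compact real analytic manifold of dimension $D$.

**(F3) Normal crossings** [2, Corollary 4.9]. Let $h$ be analytic on a real analytic manifold $M$, and not identically zero on any component. There is a proper surjective analytic map $\tau:M'\to M$ of manifolds, locally an isomorphism on a dense open set, with the following property. Around each point of $M'$, in suitable coordinates, $h\circ\tau$ is a monomial times a *unit*, that is, a nonvanishing analytic function.

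**(F4) Kurdyka's inequality** [18, Theorem 1]. Let $F$ be a positive definable $C^1$ function on a bounded open set. There exist $\eta>0$ and an increasing definable $C^1$ function $\psi$ on $(0,\eta)$, with $\psi(0^+)=0$, such that $\psi'(F)\|\nabla F\|\ge1$ wherever $F<\eta$.

**(F5) Martingales** [6]. If $(D_n)$ are martingale differences and $\sum_n\mathbb E|D_n|^q<\infty$ for some $q\in[1,2]$, then $\sum_nD_n$ converges almost surely.

Below, $C$ denotes a constant that may change from line to line.

## B Proofs

**Proof of Theorem 2.2.** Take the finitely many maps $\pi=(X,R)$ of Lemma C.2, with $R=y^\alpha U$ and $F=G\circ\pi$. Set $\kappa=1/\max|\alpha|$, where $|\alpha|=\sum_i\alpha_i$ and the maximum is over these maps. This maximum is positive, since the images contain arbitrarily small radii. For small $r_0$, the maps with $\alpha=0$ do not reach $\{r<r_0\}$ and can be ignored.

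Fix one of the remaining maps and a point $y\in(0,1)^{d+1}$ with $(x,r)=\pi(y)$ and $r<r_0$. For every $j$, the chain rule gives
$$\partial_jF=\langle\nabla G,\partial_jX\rangle+\Big(\frac{\alpha_j}{y_j}+\partial_j\log U\Big)\,r\,\partial_rG .\tag{B.1}$$
Among the indices with $\alpha_i>0$, choose $i$ for which $y_i$ is smallest. Then $y_i^{|\alpha|}\le y^\alpha\le Cr$, so
$$y_i\le Cr^\kappa .$$
By (C.2), we may decrease $r_0$ so that $\alpha_i+y_i\partial_i\log U\ge1/2$. Take $j=i$ in (B.1), multiply by $y_i$ and use (C.2) again. This gives
$$|r\,\partial_rG|\le Cy_i^2\,(1+\|\nabla G\|),\tag{B.2}$$
which is (i) at the point $\pi(y)$.

Now let $j$ be arbitrary. By the choice of $i$, we have $\alpha_j/y_j\le|\alpha|/y_i$. Inserting (B.2) into (B.1) yields
$$\|\nabla_yF(y)\|\le C\|\nabla G\|+Cy_i(1+\|\nabla G\|)\le C_1\big(\|\nabla G(x,r)\|+r^\kappa\big).\tag{B.3}$$

Fix $c\in\mathbb R$. For each map $\pi$, apply (F4) to $F-c$ on $\{F>c\}$ and to $c-F$ on $\{F<c\}$. We obtain finitely many functions $\psi$ on a common interval $(0,\eta)$. After decreasing $\eta$, each $\psi'$ is either nonincreasing or bounded. In the latter case we replace $\psi$ by a linear function with a larger derivative. Let $\varphi$ be $C_1$ times the sum of these concave functions. Then (B.3) gives (ii) at the point $\pi(y)$.

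The points $\pi(y)$ are dense in $K\times(0,r_0)$. Since $G$ is $C^1$ and $\varphi'$ is continuous, both inequalities extend to all the required points. ∎

**Proof of Proposition 2.4.** (i) Apply Theorem 2.2(ii) on a larger ball. For each $c$, it shows that no $c'$ with $0<|c'-c|<\eta$ is the value of a stationary point of the given ball. The set of values is therefore bounded and has no accumulation point.

(ii) We follow the argument of [13]. Let $x^*$ be a local minimizer of $\underline g$ and set $c=\underline g(x^*)$. Since $g\ge\underline g$ at Lebesgue points, we have $G(\cdot,r)\ge c$ on a fixed closed ball $V$ centred at $x^*$, for all small $r$. Choose Lebesgue points $z_k\to x^*$ with $g(z_k)\to c$. Then choose $s_k\to0$ such that $\varepsilon_k=G(z_k,s_k)-c\to0$.

Let $z_k'$ minimize $G(\cdot,s_k)+\|\cdot-z_k\|^2$ on $V$. Then $\|z_k'-z_k\|^2\le\varepsilon_k$, so $z_k'$ is interior to $V$ for large $k$. Hence $\|\nabla G(z_k',s_k)\|\le2\sqrt{\varepsilon_k}$ and $c\le G(z_k',s_k)\le c+\varepsilon_k$.

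(iii) Otherwise there is $\mu>0$ with $g(z+te)\le g(z)-\mu t$ for $z$ near $x^*$ and small $t>0$. Averaging gives $\langle\nabla G(z,r),e\rangle\le-\mu$ for $(z,r)$ near $(x^*,0)$, which excludes stationarity.

(iv) By (F1), the set $\mathcal G=\{(x,\nabla G(x,r),r):x\in\mathbb R^d,\ r>0\}$ is definable, of dimension $d+1$. Its frontier has dimension at most $d$. A point $x$ is stationary for $g-\langle w,\cdot\rangle$ exactly when $(x,w,0)$ lies in this frontier. The vectors $w$ with infinitely many such $x$ thus form a set of dimension less than $d$. ∎

**Proof of Proposition 2.7.** We use the length argument of [1]. Absorbing the errors into a tail sum follows ideas of [25, 21]. Write
$$G_n=G(x_n,r_n),\qquad d_n=\nabla G(x_n,r_n),\qquad \delta_n=\|d_n\|+t_n^{-2}.$$
Let $\chi_n$ be the indicator of $\{x_n\in K\}$, and set $w_n=\chi_nv_n-\mathbb E_n[\chi_nv_n]$.

*Step 1: the noise.* On $\{x_n\in K\}$ we have $\|d_n\|\le C/r_n$, by Lemma C.1. By H2, H3 and (F5), the series
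$$\sum_n\gamma_nw_n\qquad\text{and}\qquad\sum_nt_n^3\gamma_n\langle d_n,w_n\rangle$$
converge almost surely. So does the nonnegative series
$$\sum_nt_n^3\Big[\chi_n\big(\gamma_n\|v_n\|/r_n\big)^q+\gamma_n^q\Big],$$
since its expectation is finite by H2 and H3.

*Step 2: descent.* By H1, beyond a deterministic index we have $r_n<r_0$ and $r_{n+1}\ge r_n/2$. For such $n$, suppose that $x_n,x_{n+1}\in K$. Write $v_n=d_n+b_n+w_n$, where $\|b_n\|\le Ct_n^{-2}$ by H2. Inequality (C.1), H1 and Theorem 2.2(i) give
$$G_{n+1}\le G_n-\gamma_n\langle d_n,v_n\rangle+C\gamma_nr_n^{2\kappa}(1+\|d_n\|)+C\big(\gamma_n\|v_n\|/r_n\big)^q+C\gamma_n^q .$$
Since $r_n^{2\kappa}\le Ct_n^{-4}$, Young's inequality gives
$$|\langle d_n,b_n\rangle|+Cr_n^{2\kappa}(1+\|d_n\|)\le\tfrac12\|d_n\|^2+Ct_n^{-4}.$$
As $\delta_n^2\le2\|d_n\|^2+2t_n^{-4}$, we obtain
$$G_{n+1}\le G_n-\tfrac14\gamma_n\delta_n^2+\zeta_n,\tag{B.4}$$
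where, with a deterministic constant $C$,
$$\zeta_n=-\gamma_n\langle d_n,w_n\rangle+C\Big[\chi_n\big(\gamma_n\|v_n\|/r_n\big)^q+\gamma_n^q+\gamma_nt_n^{-4}\Big].$$

From now on, fix a run that stays in $K$ and for which the series of Step 1 converge. If a series $\sum_kt_k^3a_k$ converges, Abel summation gives $\sum_{k\ge n}a_k=O(t_n^{-3})$. Moreover,
$$\sum_{k\ge n}\gamma_kt_k^{-4}\le\int_{t_{n-1}}^\infty t^{-4}\,dt=O(t_n^{-3}).$$
Therefore $Z_n=\sum_{k\ge n}\zeta_k$ is well defined, and $|Z_n|\le At_n^{-3}$ for some $A>0$ depending on the run.

By (B.4), the bounded sequence $G_n+Z_n$ is eventually strictly decreasing. Let $c$ be its limit, so that $G_n\to c$. For large $n$, the numbers $e_n=G_n+Z_n-c$ satisfy
$$0<e_n\le|G_n-c|+At_n^{-3},\qquad e_n-e_{n+1}\ge\tfrac14\gamma_n\delta_n^2 .\tag{B.5}$$

*Step 3: summability.* Take $\varphi$ from Theorem 2.2(ii) for this value of $c$. Adding $3s^{1/3}$ to it, we may assume that $\varphi'(s)\ge s^{-2/3}$. For large $n$, (B.5) leaves two cases.

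- If $|G_n-c|\ge e_n/2$, then concavity, Theorem 2.2(ii) and H1 give
$$\varphi'(e_n/2)\ge\varphi'(|G_n-c|)\ge\frac1{\|d_n\|+r_n^\kappa}\ge\frac1{C\delta_n}.$$
- If $At_n^{-3}\ge e_n/2$, then $\varphi'(e_n/2)\ge A^{-2/3}t_n^2\ge A^{-2/3}/\delta_n$.

Thus there is $\mu>0$ such that, for all large $n$,
$$\varphi'(e_n/2)\,\delta_n\ge\mu .\tag{B.6}$$
By concavity, (B.5) and (B.6),
$$\varphi(e_n/2)-\varphi(e_{n+1}/2)\ge\tfrac12\varphi'(e_n/2)(e_n-e_{n+1})\ge\tfrac\mu8\gamma_n\delta_n .$$
Summing gives $\sum_n\gamma_n\delta_n<\infty$, which proves (ii).

*Step 4: conclusion.* The series $\sum_n\gamma_n(d_n+b_n)$ converges absolutely, and $\sum_n\gamma_nw_n$ converges. Hence $x_n$ converges to some $x^*$. Since $\sum_n\gamma_n=\infty$, a subsequence of $(d_n)$ tends to zero. So $x^*$ is stationary with value $c$, which proves (iii).

Finally, concavity gives $\varphi'(e_n/2)\le2\varphi(e_n/2)/e_n$. With (B.6), this implies $\delta_n/e_n\to\infty$. By (B.5),
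$$\frac1{e_{n+1}}-\frac1{e_n}\ge\frac{e_n-e_{n+1}}{e_n^2}\ge\frac{\gamma_n}4\Big(\frac{\delta_n}{e_n}\Big)^2 .$$
Summing shows that $e_n=o(1/t_n)$. Since $Z_n=O(t_n^{-3})$, assertion (i) follows. ∎

**Proof of Theorem 2.8.** Fix a closed ball $K$. We check Assumption 2.6 with $q=2$ and $\sigma_n=1/r_n$.

We have $t_n\sim\gamma\log n$ and $0\le r_n-r_{n+1}\le\beta r_n/n$. Thus H1 holds, whatever the value of $\kappa>0$. By (2.1) and the symmetry $u\mapsto-u$, we have $\mathbb E_nv_n=\nabla G(x_n,r_n)$. Also $\|v_n\|\le C/r_n$ when $x_n\in K$, so H2 holds. The general term in H3 is $O\big((\log n)^6n^{-2+4\beta}\big)$, which is summable because $\beta<1/4$.

Proposition 2.7 therefore applies. We conclude by letting $K$ range over the balls centred at the origin with integer radius. ∎

**Proof of Corollary 2.9.** Let $S=\{g\le g_*+\varepsilon_1\}$, and let $K$ be a closed ball containing $S+2B$. By Proposition 2.4(i), there is $\varepsilon\in(0,\varepsilon_1/2)$ such that no stationary point of $K$ has a value in $(g_*,g_*+2\varepsilon]$.

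Let $x$ be a Lebesgue point of $g$ with $g(x)<g_*+\varepsilon$. For large $N$, we have $G(x,r_N)<g_*+\varepsilon$, and every step taken from $K$ at an index $n\ge N$ has length at most $1$. In the definition of $\zeta_n$, the martingale differences have variances bounded by $C\gamma_n^2/r_n^4$. The other terms are bounded by a deterministic summable sequence. By Kolmogorov's maximal inequality, the event
$$\sup_{n\ge N}\Big|\sum_{k=N}^n\zeta_k\Big|\le\varepsilon$$
has probability tending to $1$ as $N\to\infty$.

On this event, we show by induction that $G_n<g_*+2\varepsilon$ for all $n\ge N$. Suppose that this holds up to index $n$. For $N\le k\le n$, the ball $B(x_k,r_k)$ then meets $S$, so $x_k,x_{k+1}\in K$. Summing (B.4) from $N$ to $n$ gives the inequality at index $n+1$.

The run thus stays in $K$. Almost surely on this event, it converges to a stationary point $x^*$ with value $c\in[g_*,g_*+2\varepsilon]$. By the choice of $\varepsilon$, we have $c=g_*$. Finally, $g_*\le\underline g(x^*)\le c$, so $x^*$ minimizes $\underline g$. ∎

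**Proof of Theorem 2.11.** Fix a closed ball $K$, and take $q$ from Lemma C.3 for the ball $K+B$. By that lemma, $v_n=\nabla_xf(x_n+r_nu_n,\xi_n)$ has conditional mean $\nabla G(x_n,r_n)$. The conditional density of the query point is at most $Cr_n^{-d}$. Hence $\mathbb E_n\|v_n\|^q\le Cr_n^{-d}$ on $\{x_n\in K\}$, and H2 holds with $\sigma_n=r_n^{-d}$.

The general term in H3 is $n^{-q+o(1)}$, which is summable. We also have $0\le r_n-r_{n+1}\le Cr_n/n$, and $r_n^\kappa(\log n)^2\to0$ for every $\kappa>0$. This gives H1, and we conclude as for Theorem 2.8. ∎

**Proof of Theorem 3.2.** By the Tarski–Seidenberg theorem, $f$ is semi-algebraic, so Assumption 2.1 holds. At a given point, the direction used by Algorithm 3 differs from that of Algorithm 1 by at most $(d+2)r_n=O(t_n^{-2})$. Hence H2 still holds, and the proof of Theorem 2.8 applies. The second assertion is Theorem 2.11. ∎

## C Lemmas

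Assumption 2.1 is in force throughout this section, and $K$ is a closed ball.

**Lemma C.1 (Descent lemma at scale $r$).** *The function $G$ is $C^1$ on $\mathbb R^d\times(0,\infty)$ and satisfies (2.1). There exists $C>0$ such that, for $x,x'\in K$, $0<r/2\le r'\le r\le1$ and $q\in[1,2]$, one has $\|\nabla G(x,r)\|\le C/r$ and*
$$\big|G(x',r')-G(x,r)-\langle\nabla G(x,r),x'-x\rangle-\partial_rG(x,r)(r'-r)\big|\le C\Big(\frac{\|x'-x\|+|r'-r|}r\Big)^q.\tag{C.1}$$

*Proof.* Write $G(x,r)=\int g(z)\,r^{-d}\rho((z-x)/r)\,dz$. The kernel is Lipschitz, and it is smooth off the unit sphere. We may therefore differentiate under the integral sign. This gives (2.1), and shows that each first partial derivative of $G$ has the form
$$\int_{B(x,r)}g(z)\,r^{-d-1}Q\big((z-x)/r\big)\,dz$$
for some polynomial $Q$. Such an expression is continuous in $(x,r)$ and bounded by $C/r$.

Let $(x,r)$ move by $h\le r$ within the stated range. The ball changes by a set of measure $O(r^{d-1}h)$, and the factor multiplying $g$ changes by $O(r^{-d-2}h)$. So each partial derivative changes by $O(h/r^2)$. With $h=\|x'-x\|+|r'-r|$, the left side of (C.1) is thus at most $C\min\{h/r,h^2/r^2\}\le C(h/r)^q$. ∎

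**Lemma C.2 (Hidden smoothness).** *Set $D=d+1$. There are finitely many maps $\pi=(X,R):[0,1]^D\to K\times[0,1]$, each analytic on a neighbourhood of the cube, with the following properties.*

*(a) Their images cover $K\times[0,1]$. In particular, the images of the open cube have a dense union.*

*(b) For each map, $R(y)=y^\alpha U(y)$, where $\alpha\in\mathbb N^D$ and $U$ is analytic and positive on $[0,1]^D$.*

*(c) For each map, $F=G\circ\pi$ is definable and $C^1$ on $(0,1)^D$, where it satisfies*
$$|\partial_iF(y)|+\|\partial_iX(y)\|+|\partial_i\log U(y)|\le Cy_i,\qquad i=1,\dots,D.\tag{C.2}$$

*Proof.* *Step 1: resolution.* By (F1), on $\Omega=K\times(0,1]$ we can write
$$G=P(A_1,\dots,A_l,\log A_1,\dots,\log A_l),$$
with positive globally subanalytic functions $A_j$. They are continuous on some open, globally subanalytic set $\Omega_0$ that is dense in $\Omega$. Let $\Gamma_0$ be the graph over $\Omega_0$ of the map $(A_j/(1+A_j))_{j\le l}$, and let $\Gamma$ be its closure. Then $\Gamma$ is compact and subanalytic, and it projects onto $K\times[0,1]$. Each of its nonempty relatively open subsets has dimension $D$, while $\dim(\Gamma\setminus\Gamma_0)<D$.

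By (F2), $\Gamma$ is the image of a compact analytic manifold $M$ of dimension $D$ under an analytic map
$$\phi=(X,R,a_1,\dots,a_l).$$
Discard the components of $M$ on which $\phi$ has rank less than $D$ everywhere. Their images are nowhere dense in $\Gamma$. The image of the remaining components is compact, so it is still all of $\Gamma$. Now $\phi$ is an immersion on a dense open set, and consequently $\phi^{-1}(\Gamma_0)$ is dense in $M$.

It follows that $R\prod_ja_j(1-a_j)$ vanishes identically on no component. Apply (F3) to this product, and replace $\phi$ by $\phi\circ\tau$. The new manifold is compact, and the new map is still surjective and an immersion on a dense open set. By unique factorization of analytic germs, each of $R$, $a_j$ and $1-a_j$ is locally a monomial times a unit.

Cover the manifold by finitely many sufficiently small coordinate cubes. Split each of them into orthants, and rescale each orthant to $[0,1]^D$. This gives maps $\pi=(X,R)$ satisfying (a) and (b). On each open cube we have $0<a_j<1$ and
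$$\frac{a_j}{1-a_j}=y^{\nu_j}U_j(y),\qquad\nu_j\in\mathbb Z^D,\quad U_j>0 .$$
Since the cubes were small, we may assume that $U_j$ and $\log U_j$ are power series converging on the polydisc of radius $2$.

On the dense set $\phi^{-1}(\Gamma_0)$, the left side equals $A_j\circ\pi$. Substituting into $P$ gives
$$F(y)=\sum_k\sum_\mu c_{\mu,k}\,y^\mu\prod_{i=1}^D(\log y_i)^{k_i}.\tag{C.3}$$
Here $k$ ranges over a finite subset of $\mathbb N^D$, and $\mu\in\mathbb Z^D$ is bounded below. After multiplication by a monomial, each series in $\mu$ converges on the same polydisc. Both sides of (C.3) are continuous on $(0,1)^D$, so the identity holds on the whole open cube.

*Step 2: removing the singular terms.* We now use the boundedness of $G$; compare the term-by-term analysis in [9]. Fix $i$, let $y'$ denote the other variables, and group (C.3) as
$$F=\sum_{j,h}c_{j,h}(y')\,y_i^j(\log y_i)^h .$$
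Fix $y'$ and let $y_i\to0$. The terms with $j\ge1$ have a sum tending to zero, and the term $j=h=0$ is constant. The finitely many remaining functions $y_i^j(\log y_i)^h$ are unbounded and have pairwise distinct orders of growth. Since $F$ is bounded, their coefficients vanish for every $y'$. We may therefore delete all these terms without changing $F$.

Do this for $i=1,\dots,D$ in turn. Every remaining term of (C.3) then satisfies, for each $i$, either $\mu_i\ge1$ or $\mu_i=k_i=0$. Thus
$$F(y)=\sum_kS_k(y)\prod_{i:\,k_i>0}y_i(\log y_i)^{k_i},$$
where the sum is finite and each $S_k$ is analytic near $[0,1]^D$.

*Step 3: ramification.* Replace $y$ by $(y_1^3,\dots,y_D^3)$. This preserves (a) and (b), with $3\alpha$ in place of $\alpha$. For any function analytic near the cube, the $i$-th partial derivative becomes $O(y_i^2)$. The function $y_i^3(\log y_i)^{k_i}$ is bounded and has derivative $O(y_i)$. The product rule now gives (C.2). ∎

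**Lemma C.3 (Hidden integrability).** *The gradient $\nabla_xf$ exists almost everywhere, and it belongs to $L^q(K\times[0,1]^m)$ for some $q\in(1,2]$. If $f(\cdot,\xi)$ is continuous for almost every $\xi$, then*
$$\nabla G(x,r)=\iint\nabla_xf(x+ru,\xi)\,\rho(u)\,du\,d\xi .$$

*Proof.* The function $f$ is $C^1$ off a semi-algebraic null set, on which we set $\nabla_xf=0$. By uniform finiteness, the restriction of $f$ to any line parallel to the $x_i$-axis is piecewise $C^1$ and monotone, with a bounded number of pieces. Since $f$ is bounded on $K\times[0,1]^m$, Fubini's theorem shows that $\nabla_xf$ is integrable on this set.

Let $V(s)$ be the volume of $\{(x,\xi)\in K\times[0,1]^m:\|\nabla_xf\|>s\}$. By (F1), $V$ is constructible. For large $s$, it is therefore a polynomial in $\log s$ whose coefficients are convergent Puiseux series in $1/s$. So either $V$ eventually vanishes, or
$$V(s)\sim Cs^{-b}(\log s)^k\qquad\text{with }C>0,\ b\in\mathbb Q,\ k\in\mathbb N .$$
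In the first case, take $q=2$. In the second, the integrability of $V$ and the inequality $k\ge0$ force $b>1$. Any $q\in(1,\min\{b,2\})$ then works.

Finally, a continuous function of one variable that is piecewise $C^1$ and monotone, with finitely many pieces, is locally absolutely continuous. When $f(\cdot,\xi)$ is continuous, we may thus integrate by parts against the kernel along each coordinate line. Fubini's theorem gives the stated formula. ∎
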